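# THE DIRECTION OF THE MASS SHIFT INDUCED BY NEGATIVE KERNEL MASS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a univariate density, positive and in $C^4$ around an observation $X$, and let $q=f''/f$. Sharing the negative mass of a bounded, even, compactly supported kernel among neighboring observations shifts kernel mass across $X$. For kernels with one positive lobe and equal sharing, an exact formula gives the mean direction for every $n\ge2$ and every bandwidth $h$. If $q'$ does not vanish within $2h$ of $X$, mass moves toward decreasing $q$ once $n$ exceeds an explicit bound, and for all $n\geq 2$ if $f$ is monotone there in the same sense as $q$. This extends the rectangular kernel result of Sturgeon (1996) to the optimal fourth order kernel, as he conjectured, and corrects its stated direction, that of decreasing $|f''|$. For arbitrary kernel shapes, as $h\to0$ and $nh\to\infty$, the size and the sampling fluctuation of the shift are found. When $nh^4\to\infty$, the asymmetry is shown to play no part in removing the bias of order $h^2$.

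*Key words and phrases:* Higher order kernels, kernel adaptation, induced kernel asymmetry, total positivity.

## 1. Introduction

A kernel $K$ is here a bounded even measurable function that vanishes outside $[-1,1]$ and has integral 1. For any function $g$, write $g_h(t)=g(t/h)/h$. Independent observations $X_1,\dots,X_n$ with density $f$ give the estimator $\hat f(x)=(1/n)\sum_i K_h(x-X_i)$.

For smooth $f$, a kernel of order $p\ge4$ has bias $O(h^p)$ and a MISE-optimal bandwidth of order $n^{-1/(2p+1)}$, cf. Gasser and Müller (1979). Such a kernel has negative mass. Bias $O(h^4)$ can also be had from nonnegative kernels, by taking ratios of estimators, Terrell and Scott (1980), by multiplicative correction, Jones *et al.* (1995), by weighting the observations, Hall and Turlach (1999), or by moving them, Samiuddin and El-Sayyad (1990) and Choi and Hall (1999). Those papers construct new estimators. Our concern is what the negative mass of a given kernel does to its positive part.

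Sturgeon (1996) studied this by deducting the negative contributions to $\hat f(x)$, in equal shares, from the positive ones. What is left of the kernel at an observation $X$ is the adapted kernel. His main result, Corollary 4.1, treats a rectangular kernel of order 4 with specially tuned widths and large $n$, and its proof takes the difference of two local averages of $f$ to be constant. It states that the mean adapted kernel has mass moved across $X$ toward decreasing $|f''|$. He conjectured that the optimally shaped kernel of order 4 also becomes asymmetric, and that asymmetry is the source of the efficacy of higher order kernels. We know of no later work on either conjecture. Three questions remain: (1) Which way does the mass move, for a given kernel, sample size and bandwidth? (2) How large is the shift, and when is it visible in a single sample? (3) Is it what reduces the bias?

All answers below are for regions where $f$ is positive and in $C^4$. Question (1) is answered in Section 3 for every kernel with one positive lobe, under Sturgeon's equal sharing. The main result, Proposition 3.2, involves no approximation and no tuning. It shows that for large $n$ the governing quantity is
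$$q=f''/f .$$
Mass moves to the left, in the weak sense, at all sample sizes and bandwidths if and only if $f$ and $q$ are both nondecreasing. The first conjecture follows. The direction of decreasing $|f''|$, however, can be wrong at every sample size.

Question (2) is answered in Section 4 for kernels of any shape and for general sharing rules, as $h\to0$ and $nh\to\infty$. The leading term of the mean shift is proportional to $h^3q'(X)$ when $nh^3\to\infty$. In a single sample, this term and the noise are of equal order when $nh^7$ is of order 1. Question (3) is taken up in Section 5. At the bandwidths that are optimal for order 4, removing all of the asymmetry leaves the bias at $O(h^4)$, while retaining only the asymmetry does not remove the $h^2$ term.

## 2. Preliminaries

Throughout, $I$ is a compact interval, and $f$ is positive and in $C^4$ on a neighborhood of $I$. Nothing is assumed about $f$ elsewhere. Write $K=K^+-K^-$ for the decomposition into positive and negative parts, and assume $U=\int K^->0$. One observation $X$ is held fixed, and the others are $Y_1,\dots,Y_{n-1}$. Constants $C,\gamma>0$ may change from line to line, but do not depend on $n$, $h$ or the location in $I$.

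DEFINITION 2.1. $K$ has *one positive lobe* if, for some $a\in(0,1)$, $K>0$ on $(-a,a)$ and $K\le0$ elsewhere.

Sturgeon's rectangular kernels are of this type, whatever their widths and negative mass. So is the optimal kernel of order 4,
$$K_4(u)=\tfrac{15}{32}(1-u^2)(3-7u^2),\qquad |u|\le1,\qquad a=\sqrt{3/7}.$$

DEFINITION 2.2. A *sharing rule* is a bounded even measurable function $W$ with integral 1 that is positive on $\{K>0\}$ and zero elsewhere. The sharing is *equal* if $W$ is constant on $\{K>0\}$, and *proportional* if $W=K^+/(1+U)$. The *adapted kernel* is
$$K_v(x,X)=K_h^+(x-X)-\frac{W_h(x-X)}{W_h(x-X)+\sum_jW_h(x-Y_j)}\sum_jK_h^-(x-Y_j),$$
with $K_v(x,X)=0$ where $W_h(x-X)=0$. Its expectation over the $Y_j$ is $\bar K_v(x,X)$.

For rectangular kernels with equal sharing, this is Definition 4.1 of Sturgeon (1996). No truncation is applied. If each observation is adapted by all the others, then
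$$\frac1n\sum_iK_v(x,X_i)=\hat f(x), \tag{2.1}$$
unless no $K_h(x-X_i)$ is positive, in which case the left side is zero.

DEFINITION 2.3. The *mean asymmetry* is
$$\Delta_n(t,X)=\bar K_v(X+t,X)-\bar K_v(X-t,X),\qquad t>0 .$$
The shift at $X$ is *to the left* (*right*) if $\Delta_n(t,X)<0$ ($>0$) for every $t>0$ with $K_h(t)>0$. The *net transfer* is $T(X)=\int\operatorname{sgn}(x-X)K_v(x,X)\,dx$. Its mean is $\bar T(X)=\int_0^h\Delta_n(t,X)\,dt$.

DEFINITION 2.4. Let $M=(n-1)h$ and
$$b=K^-_h*f,\qquad c=W_h*f,\qquad \rho=b/c,\qquad P(x)=\Pr\{K_h(x-Y_1)>0\},$$
$$\sigma^2=\int u^2W,\qquad \mu=\int|u|W,\qquad \nu=\int W^2,\qquad \kappa=\frac12\Big(\frac1U\int u^2K^--\sigma^2\Big).$$

If $K$ has one positive lobe, then $\kappa>0$ for every rule. If $K$ is any kernel of order $p\geq4$ and the sharing is proportional, then $\int u^2K^-=(1+U)\sigma^2$, so that $U\kappa=\sigma^2/2>0$.

PROPOSITION 2.1. *Let $n\ge2$, $[x-h,x+h]\subset I$ and $w=W((x-X)/h)>0$. Then*
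$$\bar K_v(x,X)=K_h^+(x-X)-h^{-1}w\,\rho(x)R_n(x,w), \tag{2.2}$$
*where*
$$R_n(x,w)=Mc(x)\int_0^\infty e^{-sw}\{1-h\Psi(x,s)\}^{n-2}ds,\qquad \Psi(x,s)=\int(1-e^{-sW(v)})f(x-hv)\,dv .$$
*Under equal sharing, $R_n=1-\{1-P(x)\}^{n-1}$.*

PROOF. An observation $Y_j$ that contributes to the sum of the $K_h^-$ contributes nothing to the sum of the $W_h$. By exchangeability and independence, the mean deduction from $K_h^+(x-X)$ is therefore
$$(n-1)\,b(x)\,E\{w/(w+S')\},\qquad S'=\sum_{j=2}^{n-1}W((x-Y_j)/h).$$
Now use $1/y=\int_0^\infty e^{-sy}ds$ and $Ee^{-sS'}=(1-h\Psi)^{n-2}$. Under equal sharing, $hc=wP$ and $S'/w$ is binomial with parameters $(n-2,P)$. Hence $E\{w/(w+S')\}=\{1-(1-P)^{n-1}\}/\{(n-1)P\}$. □

For rectangular kernels, the last assertion is Sturgeon's Proposition 4.1. What is needed next is the sign of $\rho'$, and the following identity supplies it.

PROPOSITION 2.2. *Let $F(x,t)=f(x+t)+f(x-t)$, with $t\ge0$ and $[x-t,x+t]\subset I$. Then*
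$$\frac{\partial^2\log F}{\partial t\,\partial x}=\frac1{F(x,t)^2}\int_{x-t}^{x+t}\{f(x-t)f(x+t)+f(s)^2\}\,q'(s)\,ds. \tag{2.3}$$

PROOF. Put $y=x-t$ and $z=x+t$. Then
$$FF_{xt}-F_xF_t=\{f(y)+f(z)\}\{f''(z)-f''(y)\}-\{f'(z)^2-f'(y)^2\}.$$
The right side equals
$$f(y)f(z)\{q(z)-q(y)\}+\big[ff''-f'^2\big]_y^z .$$
Since $f''=qf$, we have $(ff''-f'^2)'=ff'''-f'f''=f^2q'$. □

The last step is a classical identity for second order equations; see, for example, Proposition 6 of Kounchev and Render (2026). Equation (2.3) shows that $F$ is totally positive of order 2 where $q$ increases. The passage from this property to a monotone ratio of integrals is a standard one, cf. Karlin (1968).

## 3. Exact direction of the shift for kernels with one positive lobe

PROPOSITION 3.1. *Let $K$ have one positive lobe, let $W$ be any sharing rule, and let $[x-h,x+h]\subset I$. There is a weight $\omega(x,s)\ge0$ such that*
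$$(\log\rho)'(x)=\int_{x-h}^{x+h}\omega(x,s)\,q'(s)\,ds .$$
*If $r$ is the ratio of the minimum to the maximum of $f$ on $[x-h,x+h]$, then*
$$r^4\kappa h^2\le\int_{x-h}^{x+h}\omega(x,s)\,ds\le r^{-4}\kappa h^2. \tag{3.1}$$

PROOF. By symmetry, $c(x)=\int_0^hW_h(t)F(x,t)\,dt$ and $b(x)=\int_0^hK_h^-(t)F(x,t)\,dt$. Let $\zeta_1$ and $\zeta_2$ be independent random variables on $(0,h)$ with densities proportional to these two integrands. With $L(t)=\partial_x\log F(x,t)$, differentiation under the integrals gives
$$(\log\rho)'(x)=E\{L(\zeta_2)-L(\zeta_1)\}. \tag{3.2}$$
Since $K$ has one positive lobe, $\zeta_1<ah<\zeta_2$ almost surely. So (3.2) equals $\int_0^h\Pr(\zeta_1<t<\zeta_2)L'(t)\,dt$. Proposition 2.2 and Fubini's theorem yield the stated formula, with
$$\omega(x,s)=\int_{|s-x|}^h\Pr(\zeta_1<t<\zeta_2)\,\frac{f(x-t)f(x+t)+f(s)^2}{F(x,t)^2}\,dt .$$

The fraction lies between $r^2/2$ and $r^{-2}/2$. Hence $\int\omega\,ds$ lies between $r^2$ and $r^{-2}$ times $E(\zeta_2^2-\zeta_1^2)/2$. For constant $f$ this last quantity is $\kappa h^2$. In general, the joint density of $(\zeta_1,\zeta_2)$ lies between $r^2$ and $r^{-2}$ times the one for constant $f$. As $\zeta_2^2-\zeta_1^2>0$, (3.1) follows. □

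We can now state the main result.

PROPOSITION 3.2. *Let $K$ have one positive lobe, let the sharing be equal, and let $J=[X-2h,X+2h]\subset I$. For every $n\ge2$ and $0<t<ah$, $\Delta_n(t,X)$ has the sign of $-G_n(t)$, where*
$$G_n(t)=\int_{X-t}^{X+t}\Big\{\int_{x-h}^{x+h}\omega(x,s)q'(s)\,ds+\theta_n(x)\frac{P'(x)}{P(x)}\Big\}dx, \tag{3.3}$$
$$\theta_n=(n-1)\Big/\sum_{k=0}^{n-2}(1-P)^{-k}.$$
*Suppose in addition that $q'>0$ on $J$.*

(i) *If $f'\ge0$ on $J$, the shift is to the left for every $n\ge2$.*

(ii) *Whatever the sign of $f'$, the shift is to the left whenever*
$$(n-2)\,ah\min f>\log\frac{\max|f'/f|}{r^4\kappa h^2\min q'}, \tag{3.4}$$
*where $r=\min f/\max f$ and all extrema are over $J$.*

(iii) *If $f'<0$ on $J$, the shift is to the right for $n=2$. For each $t\in(0,ah)$, $\Delta_n(t,X)$ changes sign exactly once as $n$ increases.*

*The mirror images of these statements hold when $q'<0$ on $J$.*

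PROOF. For $|x-X|<ah$ we have $P(x)=\int_{x-ah}^{x+ah}f\in(0,1)$. By Proposition 2.1,
$$\bar K_v(x,X)=K_h^+(x-X)-A_n(x),\qquad A_n=\frac{\rho\,\{1-(1-P)^{n-1}\}}{2ah}>0 .$$
Since $K^+$ is even, $\Delta_n(t,X)=A_n(X-t)-A_n(X+t)$. Summing the geometric series shows that
$$\theta_n=\frac{(n-1)P(1-P)^{n-2}}{1-(1-P)^{n-1}}, \tag{3.5}$$
and so $(\log A_n)'=(\log\rho)'+\theta_nP'/P$. By Proposition 3.1, $G_n(t)=\log\{A_n(X+t)/A_n(X-t)\}$. This proves the first assertion.

The number $1/\theta_n$ is the average of the first $n-1$ terms of a strictly increasing sequence. Thus $\theta_n$ is strictly decreasing in $n$. By the inequality of the arithmetic and geometric means,
$$0<\theta_n\le(1-P)^{(n-2)/2}\le\exp\{-(n-2)ah\min f\}. \tag{3.6}$$

Now let $q'>0$ on $J$. By (3.1), the inner integral in (3.3) is at least $r^4\kappa h^2\min q'>0$. If $f'\ge0$, then $P'\ge0$, which gives (i). In every case $|P'/P|\le\max|f'/f|$, so (3.6) gives (ii).

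If $f'<0$, then $A_2=b$ is strictly decreasing, so $G_2(t)<0$. Also $P'<0$, so $G_n(t)$ is strictly increasing in $n$. It is eventually positive by (ii), and this gives (iii). The mirror statements follow on replacing $f(x)$ by $f(-x)$. □

The monotonicity conditions are also necessary.

COROLLARY 3.1. *Let $K$ have one positive lobe and let the sharing be equal. Let $(t,X,h)$ range over all triples with $t>0$ and $[X-2h,X+2h]\subset I$.*

(i) *$\Delta_n(t,X)\le0$ for all triples and all $n\ge2$ if and only if $f$ and $q$ are both nondecreasing on $I$.*

(ii) *$\lim_n\Delta_n(t,X)\le0$ for all triples if and only if $q$ is nondecreasing on $I$.*

PROOF. Sufficiency follows from (3.3) and (3.6). If $q'(X)<0$ at an interior point, then $\rho$ is strictly decreasing on $[X-ah,X+ah]$ for small $h$. Since $A_n\to\rho/(2ah)$, the limit of $\Delta_n(t,X)$ is positive for $0<t<ah$. If $f'(X)<0$ at an interior point, then $A_2=b$ is strictly decreasing on that interval for small $h$, and $\Delta_2(t,X)>0$. □

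When $f'$ and $q'$ disagree, the reversal can be located precisely.

COROLLARY 3.2. *Let $K$ have one positive lobe and let the sharing be equal. Let $X$ be interior to $I$, with $f'(X)q'(X)<0$. Let $h\to0$ and*
$$n\sim\alpha\,\frac{\log(1/h)}{a\,h\,f(X)},\qquad\alpha>0 .$$
*Eventually the shift is toward decreasing $f$ if $\alpha<1$, and toward decreasing $q$ if $\alpha>1$.*

PROOF. Uniformly in $|x-X|<ah$, we have $P\sim2ahf(X)$ and $P'/P\to f'(X)/f(X)$. So (3.5) gives $\theta_n=h^{2\alpha+o(1)}$. By (3.1), the inner integral in (3.3) is asymptotic to $\kappa h^2q'(X)$. Compare the two terms. □

Proposition 3.2 applies to $K_4$, and so proves Sturgeon's first conjecture at every interior point where $q'\ne0$, for small $h$ and all $n$ satisfying (3.4) or its mirror image. It also applies to his rectangular kernel under any tuning with $J\subset I$. To compare the conclusions, write
$$-q'=\frac{f'f''}{f^2}-\frac{f'''}{f}.$$
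When $f'''=0$, the sign is that of $f'f''$, as in his Proposition 4.5. But treating the difference of the two local averages as constant discards the $f'''$ term, which is of the same order as the term retained. Two examples show that the omission matters.

First let $f(x)=C\sqrt x$ on $I=[1,2]$, extended to a $C^4$ density with bounded support. Both $f$ and $q=-1/(4x^2)$ have positive derivatives on $I$. The shift is to the left for every $n\ge2$, every kernel with one positive lobe, and every $J\subset I$. Yet $|f''|$ decreases to the right.

Next let $f$ be standard normal, so that $q=x^2-1$. At any $X\neq0$, for $h<|X|/2$ and large $n$, mass moves toward the mode. When $0<|X|<1$, this is opposite to the direction of decreasing $|f''|$, and also to the direction of the nearest inflection point.

The condition on the lobes cannot simply be dropped. Suppose $K>0$ near $0$ and just inside $\pm1$, and take $h=1$. On $I=[-3,3]$ let $f$ solve $f''=(\beta^2+\varepsilon s)f$ with $f'(0)=\beta f(0)$ and $f(0)>0$ small. Equations (2.3) and (3.2) still hold, and as $\varepsilon\downarrow0$ they give
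$$\frac{2\beta}{\varepsilon}(\log\rho)'(0)\to E\{\zeta_2\tanh(\beta\zeta_2)-\zeta_1\tanh(\beta\zeta_1)\}.$$
Here $\zeta_1$ and $\zeta_2$ have densities proportional to $W(t)\cosh\beta t$ and $K^-(t)\cosh\beta t$. As $\beta\to\infty$, $\zeta_1$ tends to 1 in probability while $\zeta_2$ stays bounded away from 1. Thus $\rho'(0)<0$ for large $\beta$ and small $\varepsilon$, although $q'=\varepsilon>0$. For such kernels we turn to small bandwidths.

## 4. Size of the shift for arbitrary kernels

From here on, $K$ and $W$ are arbitrary and $I_0$ is a compact interval in the interior of $I$. Taylor's formula, applied to $f$, $f'$ and $f''$ in the convolutions $b$ and $c$, gives
$$\rho=U+U\kappa h^2q+o(h^2),\qquad h\to0. \tag{4.1}$$
This holds together with its first two derivatives, uniformly on compact subsets of the interior of $I$. It remains to control $R_n$. Derivatives of $R_n$ in $x$ are taken with $w$ fixed.

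PROPOSITION 4.1. *Let $n\ge4$, $M\ge1$, $[x-h,x+h]\subset I$ and $0<w\le\sup W$. Then*
$$w|R_n-1|+w|\partial_xR_n|\le C/M .$$
*As $h\to0$ and $M\to\infty$, uniformly in $x$ and $w$,*
$$w\,\partial_xR_n=\frac{w(w-\nu)f'(x)}{Mf(x)^2}+o(1/M).$$

PROOF. Put $\varphi=1-h\Psi\in(0,1]$ and
$$D(x,s)=c-\partial_s\Psi=\int W(v)(1-e^{-sW(v)})f(x-hv)\,dv .$$
Since $\partial_s\varphi^{n-1}=-M\varphi^{n-2}\partial_s\Psi$, an integration by parts gives
$$R_n-1=\int_0^\infty e^{-sw}\{MD\varphi^{n-2}-w\varphi^{n-1}\}\,ds .$$
Therefore
$$\partial_xR_n=\int_0^\infty e^{-sw}\{MD_x\varphi^{n-2}-M(n-2)hD\Psi_x\varphi^{n-3}+wM\Psi_x\varphi^{n-2}\}\,ds .$$

Each of $D$, $|D_x|$ and $|\Psi_x|$ is at most $C\min(s,1)$. Also $1-e^{-sW}\ge\min(s,1)(1-e^{-W})$, so $\Psi\ge\gamma\min(s,1)$. Hence $\varphi^{n-3}\le\exp\{-\gamma M\min(s,1)\}$.

Because $\int_0^\infty we^{-sw}ds=1$, the range $s>1$ contributes at most $CM^2e^{-\gamma M}$ to $w|R_n-1|$ and to $w|\partial_xR_n|$. On the range $s\le1$, substitute $s=y/M$. Both expressions in braces are then bounded by $C(1+y^2)e^{-\gamma y}$, and $ds=dy/M$. This proves the bound.

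For fixed $y$, as $h\to0$ and $M\to\infty$, the following limits are uniform in $x$ and $w$:
$$M\Psi_x\to yf',\qquad MD\to y\nu f,\qquad MD_x\to y\nu f',\qquad e^{-sw}\to1,\qquad \varphi^{n-2},\ \varphi^{n-3}\to e^{-yf}.$$
By dominated convergence, the contribution of $s\le1$ to $M\partial_xR_n$ tends uniformly to
$$\int_0^\infty(y\nu f'-y^2\nu ff'+wyf')e^{-yf}dy=(w-\nu)f'/f^2. \qquad\square$$

PROPOSITION 4.2. *Let $h\to0$ and $nh\to\infty$. Uniformly in $X\in I_0$ and $0<u\le1$,*
$$\Delta_n(hu,X)=-2UuW(u)\Big\{\kappa h^2q'(X)+\frac{(W(u)-\nu)f'(X)}{nhf(X)^2}\Big\}+o\Big(h^2+\frac1{nh}\Big). \tag{4.2}$$
*With $\eta=\int|u|W(W-\nu)$,*
$$\bar T(X)=-U\Big\{\kappa\mu h^3q'(X)+\frac{\eta f'(X)}{nf(X)^2}\Big\}+o\Big(h^3+\frac1n\Big). \tag{4.3}$$

PROOF. Both sides of (4.2) can be taken to be zero if $W(u)=0$. Otherwise, the points $X\pm hu$ have the same weight $w=W(u)$. By (2.2),
$$\Delta_n(hu,X)=-\frac1h\int_{X-hu}^{X+hu}\{w\rho'+w\rho'(R_n-1)+\rho\,w\,\partial_xR_n\}\,dx .$$
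By (4.1) and Proposition 4.1, the three terms are, in order,
$$wU\kappa h^2q'(X)+o(h^2),\qquad O(h^2/M),\qquad \frac{Uw(w-\nu)f'(X)}{Mf(X)^2}+o(1/M).$$
This gives (4.2), and integration over $u$ gives (4.3). □

COROLLARY 4.1. *Let $K$ have one positive lobe, with any sharing rule, or let $K$ be any kernel of order $p\ge4$, with proportional sharing. Let $X\in I_0$ and $q'(X)\ne0$. If $h\to0$ and $nh^3\to\infty$, then*
$$\bar T(X)\sim-U\kappa\mu h^3q'(X).$$
*So the mean net transfer is eventually toward decreasing $q$.*

PROOF. In both cases $\kappa>0$. Apply (4.3). □

For $K_4$ with proportional sharing, $1+U=12a/7$ and $\int u^2K_4^+=45a/343$. So $\sigma^2=15/196$ and $U\kappa=15/392$.

The condition $nh^3\to\infty$ is sharp whenever $\eta f'(X)\ne0$, since the two terms in (4.3) balance when $nh^3$ is of order 1. For $K_4$ with proportional sharing, $\eta$ is the covariance of $|u|$ and $W(u)$ under the density $W$, which is negative. Hence, if $nh\to\infty$ and $nh^3\to0$, the mean net transfer is toward *increasing* $f$ wherever $f'\neq0$.

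Equation (4.2) also singles out Sturgeon's rule. If $W$ is not almost everywhere constant on $\{K>0\}$, then $0<W(u)<\nu$ for some $u>0$. Take a point with $f'>0$ and $q'>0$, and let $nh\to\infty$ with $nh^3\to0$. Then $\Delta_n(hu,X)$ is eventually positive. Thus Proposition 3.2(i) holds for equal sharing and, up to null sets, for no other rule.

So far only means have been considered. The next result concerns the adapted kernels of a single sample. Let
$$\tau^2=\int\big[(\operatorname{sgn}\cdot\,W)*(K^--UW)\big]^2 .$$
The two convolved functions are compactly supported and not null. Their Fourier transforms are therefore nonzero entire functions, and so $\tau>0$.

PROPOSITION 4.3. *Let $h=h(n)\to0$ and $nh\to\infty$.*

(i) *If $nh^7\to\lambda\in[0,\infty)$, then for fixed $X\in I_0$, in distribution,*
$$\sqrt{nh}\;T(X)\to N\big(-U\kappa\mu q'(X)\sqrt\lambda,\ \tau^2/f(X)\big).$$

(ii) *Suppose $nh^7\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, and let each of $X_1,\dots,X_n$ be adapted by the others. Then, almost surely,*
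$$\max_{i\le n:\,X_i\in I_0}\big|h^{-3}T(X_i)+U\kappa\mu q'(X_i)\big|\to0 .$$

PROOF. For $x=X+hu$ with $|u|\le1$, put $w=W(u)$ and
$$V=\sum_jK^-\Big(\frac{x-Y_j}h\Big),\qquad S=\sum_jW\Big(\frac{x-Y_j}h\Big),\qquad Z=V-\rho(x)S .$$
Let $Q(x)=wV/(w+S)$, with $Q=0$ if $w=0$. Then $hK_v(x,X)=K^+(u)-Q(x)$. Also $EV=Mb$, $ES=Mc$ and $EZ=0$.

Write $\|\cdot\|_k$ for the $L^k$ norm given $X$. The inequality of Rosenthal (1970) states that, for independent centered $\xi_j$ and $k\ge2$,
$$E\Big|\sum\xi_j\Big|^k\le C_k\Big\{\Big(\sum E\xi_j^2\Big)^{k/2}+\sum E|\xi_j|^k\Big\}.$$
The summands of $V$ and $S$ are bounded, and are nonzero with probability $O(h)$. So $V-Mb$, $S-Mc$ and $Z$ have $L^k$ norms $O(M^{1/2})$ for every $k$.

In particular, $\Pr(S<Mc/2)$ is smaller in order than every power of $1/M$. Since $0\le Q\le V$, the Cauchy–Schwarz inequality shows that this event is negligible in the two bounds below. On its complement, for $w>0$,
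$$Q-w\rho=\frac{w(Z-\rho w)}{w+S},\qquad \Big|\frac1{w+S}-\frac1{Mc}\Big|\le\frac{C(|S-Mc|+1)}{M^2}.$$
Consequently, uniformly in $X\in I_0$ and $|u|\le1$,
$$\|Q-w\rho\|_k\le C_kM^{-1/2},\qquad \Big\|Q-w\rho-\frac{wZ}{Mc}\Big\|_1\le\frac CM. \tag{4.4}$$
Note also that $T(X)=-\int_{-1}^1\operatorname{sgn}(u)\,Q(X+hu)\,du$.

For (i), the second bound in (4.4) gives $T-\bar T=-M^{-1}\sum_j\xi_j+O_p(1/M)$, where
$$\xi_j=\int\frac{\operatorname{sgn}(u)W(u)}{c(X+hu)}\{K^-(u-v_j)-\rho(X+hu)W(u-v_j)\}\,du,\qquad v_j=\frac{Y_j-X}h .$$
The $\xi_j$ are independent, centered and uniformly bounded, and they vanish unless $|v_j|\le2$. Since $v_j$ has density $hf(X+hv)$, we get $E\xi_j^2\sim h\tau^2/f(X)$. Lindeberg's theorem shows that $\sqrt M(T-\bar T)$ is asymptotically $N(0,\tau^2/f(X))$. By (4.3), $\sqrt M\,\bar T\to-U\kappa\mu q'(X)\sqrt\lambda$.

For (ii), the first bound in (4.4) and Minkowski's inequality give $\|T-\bar T\|_k\le C_kM^{-1/2}$. So, for any $\delta>0$,
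$$\Pr\Big\{\max_{i\le n:\,X_i\in I_0}|T(X_i)-\bar T(X_i)|>\delta h^3\Big\}\le C_{k,\delta}\,n\,(nh^7)^{-k/2}.$$
This is summable in $n$ when $k>4/\varepsilon$. The Borel–Cantelli lemma and (4.3) finish the proof. □

Thus the sign of the net transfer is asymptotically a fair coin toss when $nh^7\to0$. The bandwidths $h\asymp n^{-1/(2p+1)}$, $p\ge4$, fall under part (ii). At these bandwidths, if $\kappa>0$, then almost surely for all large $n$, *every* observation in $I_0$ at which $|q'|$ exceeds a fixed positive level transfers mass toward decreasing $q$.

## 5. Contribution of the asymmetry to bias reduction

Sturgeon's second conjecture is informal. We test it by separating the adapted kernel into its even and odd parts about the observation.

DEFINITION 5.1. Let $K_o(x,X)=\{K_v(x,X)-K_v(2X-x,X)\}/2$, and set
$$\hat f_s(x)=\frac1n\sum_i\{K_v(x,X_i)-K_o(x,X_i)\},\qquad \hat f_a(x)=\frac1n\sum_i\{W_h(x-X_i)+K_o(x,X_i)\}.$$

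Both estimators are computed from the data alone. Every kernel in $\hat f_s$ is symmetric about its observation. Every kernel in $\hat f_a$ has mass 1 and carries the whole of the induced asymmetry.

PROPOSITION 5.1. *Let $\int u^2K=0$ and $m_4=\int u^4K$, and let $W$ be any sharing rule. Let $h\to0$ and $nh^4\to\infty$. Uniformly on $I_0$, both estimators have variance $O(1/(nh))$, and*
$$E\hat f_s-f=h^4\Big\{\frac{m_4}{24}f^{(4)}-U\kappa\sigma^2(fq')'\Big\}+o(h^4),$$
$$E\hat f_a-f=\frac{\sigma^2}2h^2f''+O(h^4).$$

PROOF. Substituting $X=x-hu$ in (2.2) gives
$$EK_o(x,X_1)=-\frac12\int W(u)\big\{(\rho R_n)(x)-(\rho R_n)(x-2hu)\big\}f(x-hu)\,du,$$
where $R_n$ is evaluated at $w=W(u)$. By Proposition 4.1, replacing $R_n$ by 1 changes this by $O(h/M)=o(h^4)$. By (4.1),
$$\rho(x)-\rho(x-2hu)=2hu\rho'(x)-2h^2u^2\rho''(x)+o(h^4),$$
with $\rho'$ and $\rho''$ both $O(h^2)$. Multiply by $f(x-hu)=f(x)-huf'(x)+O(h^2)$ and integrate. The terms odd in $u$ vanish, leaving
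$$EK_o(x,X_1)=h^2\sigma^2(f\rho')'+o(h^4)=U\kappa\sigma^2h^4(fq')'+o(h^4). \tag{5.1}$$

By (2.1), $EK_v(x,X_1)=K_h*f+b(1-P)^{n-1}$. The last term is $O(e^{-\gamma nh})=o(h^4)$. Taylor expansions of $K_h*f$ and $W_h*f$, together with (5.1), give both bias formulas.

For the variances it suffices to treat $(1/n)\sum_iK_v(y_i,X_i)$, where either $y_i=x$ for all $i$ or $y_i=2X_i-x$ for all $i$. Let $\chi_i$ be the indicator of $|x-X_i|\le h$, let $B=\sum_i\chi_i$, and let $e_i=h(K_v-\bar K_v)(y_i,X_i)$. The average equals
$$\frac1n\sum_i\bar K_v(y_i,X_i)+\frac1{nh}\sum_i\chi_ie_i .$$
The terms of the first sum are independent and bounded by $C\chi_i/h$, by (2.2) and Proposition 4.1. So the first part has variance $O(1/(nh))$. By the Cauchy–Schwarz inequality, the second part has mean square at most
$$E\Big\{\frac B{nh}\cdot\frac1{nh}\sum_i\chi_ie_i^2\Big\}=\frac1hE\Big\{\chi_1\frac B{nh}e_1^2\Big\}.$$
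Given $X_1$ with $\chi_1=1$, we have $\|B/(nh)\|_2\le C$, and $\|e_1\|_4^2\le C/M$ by (4.4). Since $E\chi_1=O(h)$, the bound is $O(1/(nh))$. □

For a kernel of order 4 and $h\asymp n^{-1/9}$, the symmetrized estimator $\hat f_s$ therefore has MISE $O(n^{-8/9})$ over $I_0$. The estimator $\hat f_a$ has the same leading bias as the nonnegative kernel $W$. In this sense the second conjecture fails for order 4: the asymmetry is neither needed nor sufficient for the gain in the order of the bias.

The gain comes from the even part, whose total mass depends on $X$. By (2.2), (4.1) and Proposition 4.1, under the same bandwidth conditions,
$$\int\bar K_v(x,X)\,dx=1-U\kappa h^2q(X)+o(h^2).$$
With proportional sharing this is $1-\sigma^2h^2f''(X)/\{2f(X)\}+o(h^2)$, a bias-reducing weight of the kind used by Hall and Turlach (1999). The deduction at each point thus depends on $q$ at that point. Its level across the kernel cancels the $h^2$ bias, and its slope is the mass shift.

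The conjecture does hold in part at higher orders. If $K$ has order $p\ge6$ and the sharing is proportional, then $\hat f$ has bias $o(h^4)$, whereas $\hat f_s$ has bias $-\tfrac12\sigma^4h^4(fq')'+o(h^4)$. So, wherever $(fq')'\ne0$, the induced asymmetry is needed to bring the bias below order $h^4$.

## REFERENCES

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation, *Biometrika*, **86**, 941–947.

Gasser, T. and Müller, H.-G. (1979). Kernel estimation of regression functions, *Lecture Notes in Mathematics*, **757**, 23–68, Springer, New York.

Hall, P. and Turlach, B. A. (1999). Reducing bias in curve estimation by use of weights, *Comput. Statist. Data Anal.*, **30**, 67–86.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation, *Biometrika*, **82**, 327–338.

Karlin, S. (1968). *Total Positivity*, Vol. I, Stanford University Press, Stanford.

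Kounchev, O. and Render, H. (2026). A new approach to Turán inequalities for classical orthogonal polynomials, arXiv:2611.19637.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, **8**, 273–303.

Samiuddin, M. and El-Sayyad, G. M. (1990). On nonparametric kernel density estimates, *Biometrika*, **77**, 865–874.

Sturgeon, M. (1996). Mass shifting roles of negative kernel mass in density estimation, *Ann. Inst. Statist. Math.*, **48**, 675–686.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators, *Ann. Statist.*, **8**, 1160–1163.
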